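# Spurious stationary points of exact continuous reformulations for a class of random binary programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation and penalty methods for mixed-integer nonlinear programs return stationary points of a continuous reformulation. We ask how many non-optimal points of this kind the best reformulation must have, for binary quadratic programs with $p$ variables and independent Gaussian coefficients. We admit every exact reformulation whose constraints do not depend on the coefficients and whose objective is linear in them, plus a penalty term weighted above a uniform exactness threshold.

If the reformulation has $e^{o(p)}$ variables and satisfies the MPEC-LICQ at points representing the binary solutions, then with probability tending to one at least $e^{(\alpha_*-o(1))p}$ of these points are second-order stationary but not optimal, where $\alpha_*=0.199\ldots$ Under a nondegeneracy assumption they are strict local minimizers. For first-order stationarity the same bound holds with any number of variables and $\exp(o(p^{1/3}))$ inequalities, provided that optimal solutions are strongly stationary. The exponent $\alpha_*$ is best possible and is attained by minimization over the box.

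**Keywords.** mixed-integer nonlinear programs, complementarity constraints, continuous reformulations, spurious local minimizers, random instances

**AMS Subject Classification.** 90C11, 90C26, 90C30, 90C33, 60B20

## 1 Introduction

We consider the binary quadratic programs

$$
(BQP)\qquad \min\ f_c(s):=\sum_{i<j}c_{ij}s_is_j\quad\text{s.t.}\quad s\in\{-1,1\}^p, \tag{1}
$$

where $c\in\mathbb R^d$ and $d=p(p-1)/2$. The optimal value is denoted by $\operatorname{val}(c)$. It is nonpositive, because $f_c$ has mean zero. After the substitution $s=\mathbf 1-2x$, problem (1) is a mixed-integer nonlinear program (MINLP) of the type treated by Herty and Steffensen [12].

A common approach to MINLPs replaces the binary conditions by complementarity constraints or a penalty term and then calls a local solver [4, 12, 21]. In [12], limit points of relaxation and penalty methods are shown to be stationary for the resulting mathematical program with complementarity constraints (MPCC). In the experiments reported there, the two methods reached the best known value on 3% and 11% of the problems. Stationarity gives no information on this question, since for (1) every binary point is stationary for the MPCC. The same effect has been observed for other reformulations [13, 17].

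The choice of the reformulation does matter. If $f_c$ is minimized over the box $[-1,1]^p$, a binary point is stationary only if no single sign change improves it; see also [3]. Additional variables remove further points (Example 4.2). For some other problems, a suitable lifting removes all spurious second-order stationary points [15]. We therefore ask how much can be gained by the best possible choice.

To this end we study the general problem

$$
R(c,\rho)\qquad
\begin{array}{rl}
\min & c^TF(z)+\rho\,\Psi(z)\\
\text{s.t.} & g(z)\ge0,\quad h(z)=0,\\
& 0\le z_1\perp z_2\ge0,
\end{array} \tag{2}
$$

where $z=(z_0,z_1,z_2)\in\mathbb R^n$. The functions $F,\Psi,g,h$ are twice continuously differentiable and independent of $c$. Otherwise they are arbitrary, and they need not be efficiently computable. The penalty term and the complementarity constraints may be absent. We write $m$ for the number of inequalities, including the bounds on $z_1$ and $z_2$.

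We call $\rho$ *admissible* for $c$ if $\rho\ge|\operatorname{val}(c)|$. We call (2) an *exact reformulation* of (1) if its minimum is attained and equals $\operatorname{val}(c)$ for all $c$ and all admissible $\rho$. Since $|\operatorname{val}(c)|\ge\|c\|_\infty$, any penalty that is exact for $\rho\ge\rho_0\|c\|_\infty$ takes this form after $\Psi$ is rescaled.

In an exact reformulation each binary $s$ is represented by a feasible point $z^s$ (Lemma 2.1). Let the $c_{ij}$ be independent standard normal variables, and put

$$
\alpha_*:=\log2+\max_{x\in\mathbb R}\Big(\log\Phi(x)-\frac{x^2}2\Big)=0.1992\ldots,
$$

where $\Phi$ is the normal distribution function. The maximum is attained at $r_*=0.5060\ldots$ Our main result, Theorem 3.1, states that with probability tending to one there are at least $e^{(\alpha_*-o(1))p}$ non-optimal $s$ such that, for every admissible $\rho$, the point $z^s$ is

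1. stationary, if optimal points $z^s$ are always stationary and $\log m=o(p^{1/3})$;
2. second-order stationary, if the MPEC-LICQ holds at the points $z^s$ and $\log n=o(p)$;
3. a strict local minimizer, if in addition each $z^s$ is a nondegenerate minimizer for at least one instance.

These points have the value $-(r_*+o(1))p^{3/2}$, whereas the optimal value is about $-0.763\,p^{3/2}$, see [1]. The box reformulation attains the exponent $\alpha_*$ (Theorem 3.2). Within the stated classes, no choice of variables, constraints or penalty function therefore improves on the simplest formulation on the exponential scale. The result counts stationary points and makes no statement about their regions of attraction.

Levin, Kileel and Boumal [15] characterize the smooth parametrizations that map stationary points to stationary points. Lower bounds on the size of linear and semidefinite formulations of cut problems are given in [5, 14]. Walter and Weltge [24] study such bounds for the cone at a single vertex, which decides whether that vertex is optimal. These bounds concern exact descriptions or worst-case instances. Here we need an estimate for typical instances that is strong enough to survive a sum over exponentially many points. Its core is a dimension-free variance bound for matrices (Lemma 2.3).

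The number $\alpha_*$ is known from the Sherrington–Kirkpatrick model as the exponent of the expected number of single-flip local optima [1, 6, 22]. Our contribution is that it bounds the number of spurious points of all the reformulations above.

We use the following notation. Vectors in $\mathbb R^d$ are identified with symmetric $p\times p$ matrices with zero diagonal. The unit vectors are $e_{ij}$, and $J$ is their sum. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, the normal density is $\varphi$, and $C$ denotes absolute constants. Throughout, $p\ge8$.

## 2 A conic approach to reformulations

Fix $s\in\{-1,1\}^p$ and replace $c$ by the coordinates $w_{ij}:=-c_{ij}s_is_j$. For $S\subseteq\{1,\dots,p\}$ put

$$
w(S):=\sum_{i\in S,\,j\notin S}w_{ij}.
$$

We have $f_c(s)=-J^Tw$, and changing the signs in $S$ increases $f_c$ by $2w(S)$. Hence $s$ is optimal if and only if $w$ belongs to the cone

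$$
\mathcal C:=\{w\in\mathbb R^d:\ w(S)\ge0\ \text{for all } S\}.
$$

The vector $J$ is an interior point of $\mathcal C$. The set

$$
\Omega_s:=\{(c,\rho):\ w\in\mathcal C,\ \rho\ge J^Tw\}
$$

consists of admissible pairs, has nonempty interior and contains $(0,1)$.

### 2.1 Properties of $R(c,\rho)$

A feasible point $z$ is called a *lift* of $s$ if $c^TF(z)+\rho\Psi(z)=f_c(s)$ for all $(c,\rho)$.

**Lemma 2.1.** *In an exact reformulation every $s$ has a lift. Each lift of $s$ is a global minimizer of $R(c,\rho)$ for all $(c,\rho)\in\Omega_s$.*

*Proof.* Let $z$ be a global minimizer for an interior point of $\Omega_s$. The function $(c,\rho)\mapsto c^TF(z)+\rho\Psi(z)-f_c(s)$ is linear and nonnegative on $\Omega_s$. It vanishes at an interior point, so it vanishes identically. The second claim follows from exactness. □

As in [12, 19], we associate with a feasible point the relaxed program RNLP. It retains $g\ge0$ and $h=0$. In each complementarity pair it fixes the vanishing variable at zero if the other one is positive, and it keeps both bounds if both variables vanish. The MPEC-LICQ is the LICQ for RNLP.

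**Definition 2.1.** A feasible point is *stationary* if it is a KKT point of RNLP, that is, strongly stationary. It is *second-order stationary* if, in addition, the Hessian of the Lagrangian is positive semidefinite on the null space of the active constraint gradients. It is a *nondegenerate minimizer* if the Hessian is positive definite on this space and all active inequalities of RNLP have positive multipliers.

A nondegenerate minimizer satisfies the second-order sufficient condition and is thus a strict local minimizer.

**Definition 2.2.** An exact reformulation, together with a choice of one lift $z^s$ for each $s$, is called

1. *qualified*, if each $z^s$ is stationary for all $(c,\rho)\in\Omega_s$;
2. *regular*, if the MPEC-LICQ holds at each $z^s$;
3. *nondegenerate*, if it is regular and each $z^s$ is a nondegenerate minimizer for at least one pair $(c,\rho)$.

By Lemma 2.1, a reformulation without complementarity constraints is qualified as soon as some constraint qualification holds at the lifts. Under the MPEC-LICQ every local minimizer is second-order stationary [19], so regular reformulations are qualified.

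**Lemma 2.2.** *Fix $s$.*

1. *For a qualified reformulation there is a linear subspace $\Lambda\subseteq\mathbb R^d\times\mathbb R^m$ such that*
$$
K_s=\{w:\ (w,u)\in\Lambda\ \text{for some } u\ge0\} \tag{3}
$$
*contains $\mathcal C$. If $w\in K_s$, then $z^s$ is stationary for all admissible $\rho$.*

2. *For a regular reformulation there is a linear map $H$ into the symmetric matrices of some order $N\le n$ such that*
$$
K_s=\{w:\ H(w)\succeq0\} \tag{4}
$$
*contains $\mathcal C$. If $w\in K_s$, then $z^s$ is second-order stationary for all admissible $\rho$.*

3. *If the reformulation is nondegenerate, $s$ is not optimal and $w$ is an interior point of (4), then $z^s$ is a nondegenerate minimizer for all admissible $\rho$.*

*Proof.* For the first part, set $\rho=J^Tw$. The KKT equation at $z^s$ is linear in $w$ and the multipliers. Let $\Lambda$ be the projection of its solution space onto $w$ and the multipliers $u$ of the inequalities of RNLP, where those of inactive inequalities are set to zero. Then $\mathcal C\subseteq K_s$ by assumption. The pairs $(c,\rho)$ for which $z^s$ is stationary form a convex cone containing $(0,1)$, so we may increase $\rho$. Every admissible $\rho$ satisfies $\rho\ge-f_c(s)=J^Tw$.

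For the second part, note that the gradient of the objective at $z^s$ lies in the span of the active gradients for all $(c,\rho)\in\Omega_s$. By linearity this holds for all $(c,\rho)$. The MPEC-LICQ makes the multipliers unique, so they are linear in $(c,\rho)$.

Let $M(c,\rho)$ be block diagonal. Its first block is the diagonal matrix of the multipliers of the active inequalities of RNLP. Its second block is the Hessian of the Lagrangian on the null space of the active gradients. Then $M$ is linear in $(c,\rho)$, and its order is at most $n$ by the MPEC-LICQ. Second-order stationarity is equivalent to $M\succeq0$, and this holds on $\Omega_s$. We put $H(w):=M(c,J^Tw)$. The claim follows from

$$
M(c,\rho)=H(w)+(\rho-J^Tw)\,M(0,1),\qquad M(0,1)\succeq0 .
$$

In the third part, every admissible $\rho$ satisfies $\rho>J^Tw$. Hence $(c,\rho)$ is an interior point of $\{M\succeq0\}$. If $M(c',\rho')\succ0$, then $M(c,\rho)\succeq\theta M(c',\rho')\succ0$ for small $\theta>0$. □

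### 2.2 Depth of the cones

We now show that a cone of the form (3) or (4) that contains $\mathcal C$ and has moderate size is much larger than $\mathcal C$ in most directions. Let $L\subseteq\mathbb R^d$ be the subspace of matrices with zero row sums. For a convex cone $K\supseteq\mathcal C$ and $W\in L$ define the *depth*

$$
\gamma_K(W):=\inf\Big\{t\ge0:\ W+\frac tp\,J\in K\Big\}.
$$

Let $y$ be the indicator vector of $S$, and let $\bar y:=y-(|S|/p)\mathbf 1$. For $W\in L$ we have

$$
W(S)=-y^TWy=-\bar y^TW\bar y,\qquad J(S)=p\,|\bar y|^2 . \tag{5}
$$

Therefore $\gamma_K(W)\le\|W\|\le\sqrt2\,|W|$. As $\gamma_K$ is subadditive, it is $\sqrt2$-Lipschitz on $L$.

For a standard Gaussian vector $W$ in $L$, the bound $\|W\|$ is of order $\sqrt p$. We need the depth to be a small fraction of this. The following lemma provides the gain for (4).

**Lemma 2.3.** *Let $G_{ij}=G_{ji}$ be symmetric matrices, indexed by a finite set, with $\sum_iG_{ii}=I$. Suppose that $\sum_{i,j}b_{ij}G_{ij}\succeq0$ whenever $\sum_{i,j}b_{ij}y_iy_j\ge0$ for all $0/1$ vectors $y$. Then*

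$$
\sum_{i<j}(2G_{ij})^2\preceq5I .
$$

*Proof.* The inequalities $0\le y_jy_k\le y_k^2$ give $0\preceq G_{jk}\preceq G_{kk}$. Hence, for arbitrary vectors $v_j$,

$$
\sum_{j,k}|v_j^TG_{jk}v_k|\le\sum_{j,k}v_j^TG_{jk}v_j\le\sum_{j,k}v_j^TG_{kk}v_j=\sum_j|v_j|^2. \tag{6}
$$

Let the $a_i$ be independent random signs, and put $Z:=\sum_{i\ne j}a_ia_jG_{ij}$. The inequality $(a^Ty)^2\ge0$ gives $I+Z\succeq0$. The first three moments are

$$
\mathbb EZ=0,\qquad \mathbb EZ^2=2\sum_{i\ne j}G_{ij}^2,\qquad \mathbb EZ^3=8\sum_{i,j,k\ \text{distinct}}G_{ij}G_{jk}G_{ki}.
$$

The last formula holds because three pairs contribute only if they form a triangle.

Fix a vector $v$. For each $i$, apply (6) to the vectors $v_j=G_{ij}v$, $j\ne i$. This yields

$$
v^T\,\mathbb EZ^3\,v\le8\sum_{i\ne j}|G_{ij}v|^2=4\,v^T\,\mathbb EZ^2\,v .
$$

It follows that

$$
0\preceq\mathbb E\big[(5I-Z)(I+Z)(5I-Z)\big]=25I-9\,\mathbb EZ^2+\mathbb EZ^3\preceq25I-5\,\mathbb EZ^2 .
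$$

Thus $\mathbb EZ^2\preceq5I$, which is the claim. □

**Theorem 2.1.** *Let $K\supseteq\mathcal C$ have the form (4) with matrices of order $N\ge1$, and let $W$ be standard Gaussian in $L$. Then*

$$
\mathbb E\,\gamma_K(W)\le7\sqrt{\log(2pN)} .
$$

*Proof.* Put $H_{ij}:=H(e_{ij})\succeq0$ and $H_{ii}:=0$. After removing the common kernel of these matrices we may assume $H(J)\succ0$. For each index $k$ define

$$
G^k_{ij}:=\tfrac12(H_{ik}+H_{jk}-H_{ij})\quad(i,j\ne k),\qquad B_k:=\sum_{i\ne k}G^k_{ii}=\sum_{i\neq k}H_{ik}.
$$

Let $k\notin S$, and let $y$ be the indicator vector of $S$. Then $e_{ij}(S)=y_i+y_j-2y_iy_j$ and $y_k=0$. Therefore

$$
\sum_{i,j\ne k} b_{ij}G^k_{ij}=H(w)\quad\text{for a vector $w$ with}\quad w(S)=\sum_{i,j\ne k} b_{ij}y_iy_j .
$$

Since $w(S)$ does not change when $S$ is complemented, $w\in\mathcal C$ whenever this polynomial is nonnegative. In particular $H_{ij}\preceq H_{ik}+H_{jk}$, so $B_k\succ0$. The matrices $\hat G^k_{ij}:=B_k^{-1/2}G^k_{ij}B_k^{-1/2}$ thus satisfy the assumptions of Lemma 2.3.

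For $X\in\mathbb R^d$ consider the seminorm

$$
\tau(X):=\max_k\Big\|\sum_{i,j\ne k}X_{ij}\hat G^k_{ij}\Big\| .
$$

If $W\in L$, the vanishing row sums give $H(W)=-\sum_{i,j\ne k}W_{ij}G^k_{ij}$. Hence $H(W)\succeq-\tau(W)B_k$ for every $k$. Averaging over $k$ and using $\sum_kB_k=2H(J)$, we obtain $\gamma_K(W)\le2\tau(W)$.

Write $W$ as the orthogonal projection of a standard Gaussian $X\in\mathbb R^d$. Jensen's inequality gives $\mathbb E\tau(W)\le\mathbb E\tau(X)$. For symmetric matrices $A_e$ of order $N'$, the matrix Gaussian series bound [23, Theorem 4.1.1] reads

$$
\mathbb E\Big\|\sum_eX_eA_e\Big\|\le\Big(2\Big\|\sum_eA_e^2\Big\|\log(2N')\Big)^{1/2}.
$$

We apply it to the block diagonal series with one block for each $k$. Here $N'\le pN$, and $\|\sum_eA_e^2\|\le5$ by Lemma 2.3. Thus $\mathbb E\tau(X)\le\sqrt{10\log(2pN)}$. □

Next we treat (3). The use of hypercontractivity, with separate treatment of functions that have a large maximum, follows Fawzi [9]; see also [20].

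**Theorem 2.2.** *Let $K\supseteq\mathcal C$ have the form (3) with $m\ge1$, and let $W$ be standard Gaussian in $L$. Then*

$$
\mathbb E\,\gamma_K(W)\le1+e\log(mp^3)\sqrt{2\log(m+1)} .
$$

*Proof.* For $a\in\{-1,1\}^p$ let $\bar a$ be the projection of $a$ onto $\mathbf 1^\perp$, and put $w^a_{ij}:=-\bar a_i\bar a_j$. Then $w^a(S)=(a^T\bar y)^2$. By (5) this number lies in $[0,J(S)]$, so $w^a$ and $J-w^a$ belong to $\mathcal C$. Choose $u(a)\ge0$ with $(w^a,u(a))\in\Lambda$.

Let $\mathbb E_a$ denote the uniform average over $a$, and put $Q_W(a):=\sum_{i<j}W_{ij}a_ia_j$. We have $\mathbb E_a[aa^T]=I$ and $\mathbb E_a[Q_W(a)aa^T]=W$. Projecting both identities onto $\mathbf 1^\perp$ and using $W\mathbf 1=0$ gives

$$
\mathbb E_a[w^a]=J/p,\qquad \mathbb E_a[Q_W(a)\,w^a]=-W. \tag{7}
$$

Set $N:=mp^3$, and let $a^l$ maximize the component $u_l$. We call $l$ *flat* if $0<u_l(a^l)\le N\,\mathbb E_au_l$. For flat $l$ define the linear form

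$$
D_l(W):=\mathbb E_a[Q_Wu_l]\big/\mathbb E_au_l .
$$

Bonami's inequality [18, Theorem 9.21] gives $\|Q_W\|_{L^k}\le(k-1)|W|$ for $k\ge2$. Hölder's inequality with $k=\log N$ then yields

$$
|D_l(W)|\le N^{1/k}(k-1)|W|\le e\log N\,|W| .
$$

Let $t$ be the maximum of zero and the $D_l(W)$ with $l$ flat. The usual bound for a maximum of Gaussian variables gives $\mathbb Et\le e\log N\sqrt{2\log(m+1)}$.

With $\theta:=\|W\|_1/N$, consider the following element of $\Lambda$:

$$
(w,u):=\mathbb E_a\big[(t-Q_W(a))\,(w^a,u(a))\big]+\theta\sum_{l=1}^m(w^{a^l},u(a^l)).
$$

If $l$ is flat, its component $u_l$ is nonnegative by the choice of $t$. Otherwise it is at least $-\|W\|_1\mathbb E_au_l(a)+\theta u_l(a^l)\ge0$. Hence $w\in K$.

By (7), $w=W+(t/p)J+\theta\sum_lw^{a^l}$. Adding $\theta\sum_l(J-w^{a^l})\in\mathcal C$ shows that

$$
\gamma_K(W)\le t+\theta mp=t+\|W\|_1/p^2 .
$$

The last term has expectation at most one. □

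## 3 A counting approach to stationary points

From now on the $c_{ij}$ are independent standard normal variables. For every fixed $s$ the same is true of the $w_{ij}$. Put $\lambda_i(s):=\sum_{j\ne i}w_{ij}$. For $\kappa\ge0$ we call $s$ *$\kappa$-stable* if

$$
\lambda_i(s)\ge\kappa\sqrt{p-2}\qquad(1\le i\le p).
$$

Let $Y_\kappa$ be the number of $\kappa$-stable points. The $0$-stable points are the single-flip local optima. Define the continuous function

$$
\alpha(\kappa):=\log2+\max_xT_0(x),\qquad T_0(x):=-\frac{x^2}2+\log\Phi(x-\kappa).
$$

Then $\alpha(0)=\alpha_*$.

### 3.1 Existence of stable points

For $\kappa=0$, the following lemma is essentially due to Addario-Berry, Devroye, Lugosi and Oliveira [1].

**Lemma 3.1.**

1. *For $0\le\kappa\le1$ we have $C^{-1}e^{p\alpha(\kappa)}\le\mathbb EY_\kappa\le Ce^{p\alpha(\kappa)}$.*
2. *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $p$, the expected number of $0$-stable $s$ with $|f_c(s)+r_*p^{3/2}|>\varepsilon p^{3/2}$ is at most $e^{(\alpha_*-\varepsilon')p}$.*

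*Proof.* The vector $\lambda(s)$ has covariance $(p-2)I+\mathbf 1\mathbf 1^T$. We may therefore write $\lambda_i/\sqrt{p-2}=\xi_i+x$, where the $\xi_i$ are standard normal, $x$ is centered normal with variance $1/(p-2)$, and all are independent. This gives

$$
\mathbb EY_\kappa=2^p\sqrt{\frac{p-2}{2\pi}}\int e^{x^2+pT_0(x)}\,dx .
$$

The first claim follows, because $-2\le T_0''\le-1$.

Now weight each $0$-stable point by $\exp(\theta\sum_i\lambda_i/\sqrt{p-2})$, where $|\theta|\le1$. The same computation bounds the expected total weight by $Ce^{pA(\theta)}$, with

$$
A(\theta):=\log2+\max_x\Big(-\frac{x^2}2+\theta x+\frac{\theta^2}2+\log\Phi(x+\theta)\Big).
$$

The function $A$ is smooth, with $A(0)=\alpha_*$ and $A'(0)=r_*+\varphi(r_*)/\Phi(r_*)=2r_*$. Since $f_c(s)=-\frac12\sum_i\lambda_i$, Markov's inequality with small $\theta$ of either sign proves the second claim. □

We also need a lower bound on $Y_\kappa$ that holds with high probability. Existence of stable points was studied in [8], with $o(p)$ exceptional indices, and in [16] for bisections of random graphs. For completeness we prove the Gaussian counting version that we use. The plan of the proof, a second moment bound followed by a Talagrand-type inequality, is that of Minzer, Sah and Sawhney [16]. The use of log-concavity goes back to [10].

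**Lemma 3.2.** *There is $\kappa_0>0$ such that $\mathbb EY_\kappa^2\le C(\mathbb EY_\kappa)^2$ for $0<\kappa\le\kappa_0$.*

*Proof.* Take $\kappa_0\le1$ as in Lemma A.1, and small enough that $\alpha(\kappa_0)>0$. Let $s,s'$ agree on a set $A$ of size $k$ and differ on its complement $B$ of size $l$. Replacing $s'$ by $-s'$ if necessary, we assume $k\ge l$. Put $q:=(k-l)/p$, and let $P_k$ be the probability that both points are $\kappa$-stable.

Split $\lambda_i(s)=U_i+V_i$, where $U_i$ sums the $w_{ij}$ within the part containing $i$ and $V_i$ sums the others. Then $\lambda_i(s')=U_i-V_i$. Both points are $\kappa$-stable exactly if

$$
U_i\ge|V_i|+\kappa\sqrt{p-2}\qquad\text{for all } i. \tag{8}
$$

For $l=1$ this is impossible. The pairs with $l=0$ contribute $2\,\mathbb EY_\kappa\le C(\mathbb EY_\kappa)^2$. So let $l\ge2$.

As in Lemma 3.1 we write

$$
U_i=\sqrt{k-2}\,\xi_i+\sqrt{p-2}\,x\quad(i\in A),\qquad U_i=\sqrt{l-2}\,\xi_i+\sqrt{p-2}\,y\quad(i\in B),
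$$

where $x,y$ have variance $1/(p-2)$, and $\xi,x,y,V$ are independent. Let $\eta$ be the vector $V$ with each component scaled to unit variance. Given $x$, $y$ and $\eta$, the probability of (8) is a product $\omega(\eta)=\prod_i\omega_i(\eta_i)$ of even log-concave functions.

We first compare $\eta$ with a standard Gaussian vector $\zeta\in\mathbb R^p$, keeping $x,y$ fixed. The covariance of $\eta$ is

$$
I+v_+v_+^T-v_-v_-^T,\qquad v_\pm:=\frac1{\sqrt2}\Big(\frac{\mathbf 1_A}{\sqrt k}\pm\frac{\mathbf 1_B}{\sqrt l}\Big).
$$

Thus $\eta$ is a standard Gaussian vector in $v_-^\perp$ plus an independent multiple of $v_+$. By Anderson's inequality [2], a shift cannot increase the centered Gaussian integral of an even log-concave function. Hence

$$
\mathbb E\,\omega(\eta)\le\mathbb E\big[\omega(\zeta)\mid v_-^T\zeta=0\big]=\sqrt{2\pi}\;\pi_0\;\mathbb E\,\omega(\zeta).
$$

Here $\pi_0$ is the density at zero of $v_-^T\zeta$ under the product measure proportional to $\prod_i\omega_i(\zeta_i)\varphi(\zeta_i)$.

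Under this measure, each $\zeta_i$ with $i\in A$ has a density proportional to $\varphi(\zeta_i)\Phi(\beta_0-\beta_1|\zeta_i|)$, where $0\le\beta_1\le2$ and $|\beta_0|\le2(1+|x|)$. Since $0<(\log\Phi)'(u)\le1+|u|$, this density stays within a constant factor of its maximum on $|\zeta_i|\le1/(1+|x|)$. Its maximum is therefore at most $C(1+|x|)$, and its variance is at least $C^{-1}(1+|x|)^{-2}$.

An even log-concave density with variance $\sigma^2$ is bounded by $C/\sigma$ [11]. We apply this to $\sum_{i\in A}\zeta_i/\sqrt{2k}$. Adding the independent contribution of $B$ cannot increase the maximum of the density. Thus $\pi_0\le C(1+|x|)$.

Let $\Phi_2(u;q)$ be the probability that two standard normal variables with correlation $q$ are both at most $u$. It increases with $q$. We have

$$
\mathbb E\,\omega(\zeta)=\Phi_2\Big(x-\kappa;\tfrac{k-l-2}{p-2}\Big)^k\,\Phi_2\Big(y-\kappa;\tfrac{l-k-2}{p-2}\Big)^l\le\Phi_2(x-\kappa;q)^k\,\Phi_2(y-\kappa;-q)^l .
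$$

With $T_q(x):=-\frac{x^2}2+\frac{1+q}2\log\Phi_2(x-\kappa;q)$, we arrive at

$$
P_k\le Cp\iint(1+|x|)\,e^{x^2+y^2}\,e^{p\,(T_q(x)+T_{-q}(y))}\,dx\,dy .
$$

Let $r$ maximize $T_0$, and put $D_q:=T_q'(r)$. Since $\Phi_2(\cdot\,;q)$ is log-concave,

$$
T_q(x)\le T_q(r)+\tfrac12D_q^2-\tfrac12(x-r-D_q)^2 .
$$

Lemma A.1 now gives

$$
P_k\le C\exp\Big(p\big(2T_0(r)+\mathcal I(q)-q^2/100\big)\Big),
$$

where $\mathcal I(q):=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q)$.

Finally, Stirling's formula gives $2^{-p}\binom pk\le\sqrt{p/(kl)}\;e^{-p\mathcal I(q)}$. Together with Lemma 3.1 we obtain

$$
\frac{\mathbb EY_\kappa^2}{(\mathbb EY_\kappa)^2}\le C+C\sum_{p/2\le k\le p-2}\sqrt{\frac p{kl}}\;e^{-(2k-p)^2/(100p)}\le C. \qquad\square
$$

**Lemma 3.3.** *If $0<\kappa<\kappa'\le\kappa_0$, then $\mathbb P\big(Y_\kappa\ge\frac12\mathbb EY_{\kappa'}\big)\to1$ as $p\to\infty$.*

*Proof.* Let $\mu(c)$ be the $\lceil\frac12\mathbb EY_{\kappa'}\rceil$-th largest of the $2^p$ numbers $\min_i\lambda_i(s)/\sqrt{p-2}$. We have to show that $\mathbb P(\mu\ge\kappa)\to1$. By Lemma 3.2 and the Paley–Zygmund inequality, $\mathbb P(\mu\ge\kappa')\ge1/C$. It therefore suffices to prove that $\operatorname{Var}\mu\to0$.

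The function $\mu$ is continuous and piecewise linear. Near almost every $c$ it coincides with some $\lambda_i(s)/\sqrt{p-2}$. Thus exactly $p-1$ partial derivatives are nonzero, and they have modulus $(p-2)^{-1/2}$. Since $\mu$ is invariant under permutations of the indices, each partial derivative is nonzero with probability $2/p$. The Gaussian form of Talagrand's inequality [7] gives

$$
\operatorname{Var}\mu\le C\sum_{i<j}\frac{\|\partial_{ij}\mu\|_{L^2}^2}{1+\log\big(\|\partial_{ij}\mu\|_{L^2}/\|\partial_{ij}\mu\|_{L^1}\big)}\le\frac{2C}{1+\frac12\log(p/2)}\longrightarrow0. \qquad\square
$$

### 3.2 Stationarity of stable points

The next lemma connects stability with the depth estimates of Section 2.

**Lemma 3.4.** *Fix $s$ and $\kappa>0$. Let $K\supseteq\mathcal C$ be a convex cone with $\mathbb E\gamma_K(W)\le\frac12\kappa\sqrt{p-2}$ for standard Gaussian $W\in L$. Then*

$$
\mathbb P\big(w\notin\operatorname{int}K\ \big|\ s\text{ is }\kappa\text{-stable}\big)\le e^{-\kappa^2(p-2)/16}.
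$$

*Proof.* Decompose $w=\bar w+W$ with $\bar w\in L^\perp$ and $W\in L$. Then $W$ is standard Gaussian in $L$ and independent of $\lambda=\lambda(s)$, while

$$
\bar w_{ij}=\frac{\lambda_i+\lambda_j}{p-2}-\frac{\sum_k\lambda_k}{(p-1)(p-2)} .
$$

For a set $S$ of size $k$, summation gives

$$
\bar w(S)=\frac{(p-k)(p-k-1)\sum_{i\in S}\lambda_i+k(k-1)\sum_{i\notin S}\lambda_i}{(p-1)(p-2)} .
$$

All coefficients are nonnegative, and $\lambda=t\mathbf 1$ corresponds to $\bar w=\frac t{p-1}J$.

Put $t:=\kappa\sqrt{p-2}$. If $s$ is $\kappa$-stable, it follows that $\bar w-\frac t{p-1}J\in\mathcal C$. If also $\gamma_K(W)<t$, then

$$
w=\Big(\bar w-\frac t{p-1}J\Big)+\Big(W+\frac tpJ\Big)+\frac t{p(p-1)}J\ \in\ \mathcal C+K+\operatorname{int}\mathcal C\ \subseteq\ \operatorname{int}K .
$$

Since $\gamma_K$ is $\sqrt2$-Lipschitz and has mean at most $t/2$, Gaussian concentration gives $\mathbb P(\gamma_K(W)\ge t)\le e^{-t^2/16}$. The claim follows from the independence of $W$ and $\lambda$. □

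We can now prove the main result.

**Theorem 3.1.** *For every $\varepsilon>0$ there are $\delta>0$ and $p_0$ such that the following holds for all $p\ge p_0$. Let (2) be an exact reformulation of (1) that is either*

*(a) qualified, with $m\le\exp(\delta p^{1/3})$, or*

*(b) regular, with $n\le\exp(\delta p)$.*

*Let the $c_{ij}$ be independent standard normal variables. Then, with probability at least $1-\varepsilon$, there are at least $e^{(\alpha_*-\varepsilon)p}$ non-optimal points $s$ with*

$$
|f_c(s)+r_*p^{3/2}|\le\varepsilon p^{3/2} \tag{9}
$$

*whose lifts $z^s$ have the following properties for every admissible $\rho$.*

1. *In case (a) they are stationary for $R(c,\rho)$.*
2. *In case (b) they are second-order stationary for $R(c,\rho)$.*
3. *If in case (b) the reformulation is nondegenerate, they are strict local minimizers of $R(c,\rho)$.*

*Proof.* Take $\varepsilon'\le\varepsilon$ from Lemma 3.1. By the continuity of $\alpha$, we can choose first $\kappa>0$ and then $\kappa'\in(\kappa,\kappa_0]$ such that

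$$
\alpha(\kappa')>\alpha_*-\varepsilon',\qquad \alpha(\kappa')>\alpha(\kappa)-\kappa^2/16. \tag{10}
$$

Let $K_s$ be the cone (3) in case (a) and the cone (4) in case (b). If $\delta$ is small and $p$ is large, Theorems 2.2 and 2.1 give

$$
\mathbb E\gamma_{K_s}(W)\le\tfrac12\kappa\sqrt{p-2}\qquad\text{for every } s .
$$

Here $m=0$ or $N=0$ causes no difficulty, since then $K_s=\mathbb R^d$.

By Lemmas 3.1 and 3.3, there are at least $C^{-1}e^{p\alpha(\kappa')}$ points that are $\kappa$-stable, with probability tending to one. From these we discard three groups.

- The points with $w\notin\operatorname{int}K_s$. By Lemmas 3.1 and 3.4, their expected number is at most $Ce^{p(\alpha(\kappa)-\kappa^2/16)}$.
- The points that violate (9). By Lemma 3.1, their expected number is at most $e^{p(\alpha_*-\varepsilon')}$.
- The optimal points. Almost surely there are exactly two, $s$ and $-s$.

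By (10) and Markov's inequality, only $o(e^{p\alpha(\kappa')})$ points are discarded, with probability tending to one. All these estimates are uniform in the reformulation. For large $p$, at least $e^{(\alpha_*-\varepsilon)p}$ points remain. Lemma 2.2 gives the three assertions for each of them. □

Only $s$ and $-s$ can share a lift, so the number of distinct points $z^s$ is at least half the number stated. The exponent cannot be increased.

**Theorem 3.2.** *The problem $\min\{f_c(z):-\mathbf 1\le z\le\mathbf 1\}$, with $z^s=s$, is an exact and nondegenerate reformulation with $n=p$ and $m=2p$. For Gaussian $c$, its second-order stationary points are almost surely exactly its binary stationary points. For every $\varepsilon>0$, their number lies between $e^{(\alpha_*-\varepsilon)p}$ and $e^{(\alpha_*+\varepsilon)p}$ with probability tending to one.*

*Proof.* The reformulation is exact because $f_c$ is affine in each variable. The LICQ holds at every vertex. The multipliers at $z=s$ are the $\lambda_i(s)$, and they are positive for $w=J$. Thus the reformulation is nondegenerate, and its binary stationary points are the $0$-stable points. They are second-order stationary, since the null space of the active gradients is trivial.

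At a stationary point with exactly one coordinate $z_i\in(-1,1)$, a signed sum of the $c_{ij}$ vanishes. This has probability zero. If two coordinates $z_i,z_j$ lie in $(-1,1)$, the Hessian on their span is indefinite unless $c_{ij}=0$. So there are almost surely no other second-order stationary points.

The upper bound follows from Lemma 3.1 and Markov's inequality. The lower bound is a case of Theorem 3.1. □

**Remark 3.1.** The failure probability in Lemma 3.4 is exponentially small. After decreasing $\delta$, we may therefore sum it over $e^{\delta p}$ different reformulations, each as in (a) or (b) and chosen independently of $c$. The same $e^{(\alpha_*-\varepsilon)p}$ points are then stationary for all of them at once. Switching between such reformulations does not remove these points.

**Remark 3.2.** Suppose that all constraints are affine and that there are no complementarity constraints. Then second-order stationarity in Theorem 3.1 does not need the LICQ, provided that both size bounds hold. Indeed, the Hessian of the objective on the null space of the active gradients defines a cone of the form (4). We apply Lemma 3.4 to this cone and to (3).

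## 4 Examples

**Example 4.1.** Put $s=\mathbf 1-2x$ and impose $0\le x\perp\mathbf 1-x\ge0$, as in [12]. With a slack variable for $\mathbf 1-x$, this is an exact and nondegenerate reformulation in which all $2^p$ binary points are strict local minimizers.

The penalty problem of [12], with $0\le x\le\mathbf 1$ and $\Psi(x)=\sum_ix_i(1-x_i)$, is also exact and nondegenerate. It remains so if $\Psi$ is multiplied by any nonnegative number. In this case Theorem 3.1 therefore applies to every $\rho\ge0$.

**Example 4.2.** Let $\mathcal S$ be any family of nonempty proper subsets of $\{1,\dots,p\}$. Write $y^S$ for the vector $y$ with the signs in $S$ reversed. Consider

$$
\begin{array}{rl}
\min & \displaystyle\Big(1-\sum_{S\in\mathcal S}t_S\Big)f_c(y)+\sum_{S\in\mathcal S}t_S\,f_c(y^S)\\[2mm]
\text{s.t.} & -\mathbf 1\le y\le\mathbf 1,\quad t\ge0,\quad \sum_{S\in\mathcal S}t_S\le1 .
\end{array}
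$$

This reformulation is exact and nondegenerate. It has no penalty term, and $n=p+|\mathcal S|$. The lift $(s,0)$ is stationary if and only if neither a single sign change nor a move from $\mathcal S$ improves $s$.

If $\mathcal S$ contains all nonempty proper subsets, no non-optimal lift $(s,0)$ is stationary, and $n\le p+2^p$. The bound $\log n\le\delta p$ in Theorem 3.1(b) thus has the right order. If instead $|\mathcal S|=e^{o(p)}$, the number of stationary lifts is $e^{(\alpha_*+o(1))p}$ with probability tending to one, however $\mathcal S$ is chosen in advance.

## 5 Summary

For binary quadratic programs with Gaussian coefficients, we have determined the smallest exponential rate of spurious second-order stationary points among all exact, regular reformulations of the form (2) with subexponentially many variables. The rate is $\alpha_*=0.199\ldots$, and it is attained by the box. For nondegenerate reformulations these points are strict local minimizers. For first-order stationarity of the lifts, the same rate holds for all qualified reformulations with $\exp(o(p^{1/3}))$ inequalities.

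We do not know whether the exponent $1/3$ is necessary. The results do not cover second-order conditions for general nonlinear constraints without the MPEC-LICQ, reformulations that depend nonlinearly on the data, or penalty parameters below the uniform exactness threshold.

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, *Local optima of the Sherrington–Kirkpatrick Hamiltonian*, Journal of Mathematical Physics, 60 (2019); arXiv:1712.07775.

[2] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proceedings of the AMS, 6 (1955), pp. 170–176.

[3] D. Banerjee, S. Mahapatra, and K. N. Chaudhury, *Local-minima-preserving continuous relaxation of Ising problems*, arXiv:2606.30333 (2026).

[4] B. T. Baumrucker, J. G. Renfro, and L. T. Biegler, *MPEC problem formulations and solution strategies with chemical engineering applications*, Computers & Chemical Engineering, 32 (2008), pp. 2903–2913.

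[5] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Proceedings of FOCS (2012), pp. 480–489.

[6] A. J. Bray and M. A. Moore, *Metastable states in spin glasses*, Journal of Physics C, 13 (1980), pp. L469–L476.

[7] D. Cordero-Erausquin and M. Ledoux, *Hypercontractive measures, Talagrand's inequality, and influences*, Lecture Notes in Mathematics 2050, Springer, 2012, pp. 169–189.

[8] Y. Dandi, D. Gamarnik, and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591 (2023).

[9] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, arXiv:1811.09649 (2018).

[10] D. Gamarnik and Q. Li, *On the max-cut of sparse random graphs*, Random Structures & Algorithms, 52 (2018), pp. 219–262.

[11] D. Hensley, *Slicing convex bodies: bounds for slice area in terms of the body's covariance*, Proceedings of the AMS, 79 (1980), pp. 619–625.

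[12] M. Herty and S. Steffensen, *MPCC solution approaches for a class of MINLPs with applications in chemical engineering*, Preprint AICES-2012/04-1, RWTH Aachen (2012).

[13] A. Horländer, M. Schmidt, and J. Thürauf, *A continuous reformulation for MBNLPs satisfying constraint qualifications*, arXiv:2612.14888 (2026).

[14] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, arXiv:1411.6317 (2014).

[15] E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, arXiv:2207.03512 (2022).

[16] D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543 (2023).

[17] M.-A. Miri, B. Emami, and P. Wang, *Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization*, arXiv:2610.01911 (2026).

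[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

[20] D. Song and P. A. Parrilo, *On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones*, arXiv:2105.02080 (2021).

[21] O. Stein, J. Oldenburg, and W. Marquardt, *Continuous reformulations of discrete-continuous optimization problems*, Computers & Chemical Engineering, 28 (2004), pp. 1951–1966.

[22] F. Tanaka and S. F. Edwards, *Analytic theory of the ground state properties of a spin glass. I. Ising spin glass*, Journal of Physics F, 10 (1980), pp. 2769–2778.

[23] J. A. Tropp, *An introduction to matrix concentration inequalities*, Foundations and Trends in Machine Learning, 8 (2015), pp. 1–230.

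[24] M. Walter and S. Weltge, *Extended formulations for radial cones*, arXiv:1805.10325 (2018).

## Appendix

Here we prove the scalar inequality needed in Lemma 3.2. The quantities $T_q$, $r$, $D_q$ and $\mathcal I$ are those defined there.

**Lemma A.1.** *There is $\kappa_0>0$ such that, for $0\le\kappa\le\kappa_0$ and $0\le q<1$, we have $|D_{\pm q}|\le1$ and*

$$
T_q(r)+T_{-q}(r)+\tfrac12\big(D_q^2+D_{-q}^2\big)\le2T_0(r)+\mathcal I(q)-\frac{q^2}{100}.
$$

*Proof.* Put $t:=r-\kappa$. The condition $T_0'(r)=0$ reads $r=\varphi(t)/\Phi(t)$. Let $\beta:=(1-\Phi(t))/\Phi(t)$. For $\kappa=0$ we have, to four decimals,

$$
t=r=0.5061,\qquad \Phi(t)=0.6936,\qquad r^2=0.2561,\qquad \beta=0.4418 .
$$

All these quantities are continuous in $\kappa$. For small $\kappa$ we may thus assume $t>0$, $r<1$ and $1-tr>\beta>r^2$.

For $|q|<1$ define

$$
A_q:=\frac{1+q}{\Phi(t)}\,\Phi\Big(t\sqrt{\tfrac{1-q}{1+q}}\Big),\qquad B_q:=\frac{\Phi_2(t;q)}{\Phi(t)^2}.
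$$

Since $\partial_u\Phi_2(u;q)=2\varphi(u)\Phi\big(u\sqrt{(1-q)/(1+q)}\big)$, we have $D_q=r(A_q/B_q-1)$.

Mehler's expansion gives

$$
B_q=1+\sum_{j\ge1}b_jq^j,\qquad b_j=\frac{r^2\,\mathrm{He}_{j-1}(t)^2}{j!}\ge0,
$$

where the $\mathrm{He}_j$ are the Hermite polynomials. In particular $b_1=r^2$ and $b_2=r^2t^2/2$. Letting $q\to1$ shows that $\sum_jb_j=\beta$.

From now on let $0\le q<1$. The expansion and the monotonicity of $\Phi_2$ in $q$ give

$$
1+r^2q\le B_q\le1+\beta q,\qquad 1-\beta q\le B_{-q}\le1 .
$$

The function $\Phi$ is concave on $[0,\infty)$. Its tangent at $t$ yields

$$
A_{\pm q}\le(1\pm q)(1-tr)+tr\sqrt{1-q^2}\le1\pm(1-tr)q .
$$

Its chord over $[0,t]$, together with $\sqrt{1-q^2}\ge1-q$, yields

$$
\Phi(t)A_q\ge\frac{1+q}2+(1-q)\Big(\Phi(t)-\frac12\Big),\qquad\text{that is,}\qquad A_q\ge1+\beta q .
$$

Monotonicity of $\Phi$ gives $A_{-q}\ge1-q$. Combining these bounds, we find

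$$
0\le D_q\le r(1-tr-r^2)\,q,\qquad -rq\le D_{-q}\le0. \tag{11}
$$

This proves $|D_{\pm q}|\le1$.

Next, $\log B\le B-1$ implies

$$
\begin{aligned}
T_q(r)+T_{-q}(r)-2T_0(r)&\le\frac{1+q}2(B_q-1)+\frac{1-q}2(B_{-q}-1)\\
&=\sum_{j\ge1}b_j\,q^{2\lceil j/2\rceil}\le(b_1+b_2)q^2+(\beta-b_1-b_2)q^4 .
\end{aligned} \tag{12}
$$

At $\kappa=0$ we have

$$
b_1+b_2+\tfrac12r^2\big(1+(1-tr-r^2)^2\big)<0.448,\qquad \beta-b_1-b_2<0.154 .
$$

For small $\kappa$, it follows from (11) and (12) that the left-hand side of the asserted inequality is at most $2T_0(r)+0.45q^2+0.155q^4$.

Finally, the power series of $\mathcal I$ gives $\mathcal I(q)\ge q^2/2+q^4/12+q^6/30$. Therefore

$$
\mathcal I(q)-0.45q^2-0.155q^4\ge q^2\Big(0.05-0.072\,q^2+\frac{q^4}{30}\Big)\ge\frac{q^2}{100},
$$

because the bracket decreases on $[0,1]$ and exceeds $0.011$ at $q=1$. □
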